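# Two-Sample Testing of Pairwise Comparisons up to Recalibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Two populations can have the same preferences and express them with different amounts of noise. We study how to test whether two pairwise-comparison matrices on $d$ items agree up to an unknown increasing transformation of their entries, given $k$ comparisons per pair. For exact equality, the squared critical radius is known to be of order $1/(kd)$ once $k\ge2$. For equality up to recalibration, we show that it is of order $1/(k\min\{k,\log d\})$ for all $k\le d^3$, and we give a polynomial-time test that attains this rate. Weak and moderate stochastic transitivity leave the rate unchanged. Strong stochastic transitivity improves it to $1/(d\sqrt k)$, up to logarithms, for $k\le d^2$. The BTL and Thurstone models improve it to $1/(kd\log d)$, up to constants, for $2\le k\le\sqrt d$. In each model, testing is thus within logarithmic factors of estimation. Finally, a *known* recalibration can be tested consistently with bounded $k$ if and only if its graph is real algebraic. For example, testing whether the log-odds are multiplied by a reduced fraction $a/b$ takes exactly $2\max\{a,b\}$ comparisons per pair, and no bounded number suffices for an irrational factor.

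## 1 Introduction

Rastogi, Balakrishnan, Shah and Singh (2022) designed a minimax-optimal test of whether two pairwise-comparison matrices $P$ and $Q$ are equal. One motivation was to learn whether people who compare items directly behave differently from people who rate them. On crowdsourced data, their test rejects equality.

Such a rejection has two possible explanations. The two formats may elicit different preferences, or they may elicit the same preferences with different precision. The second explanation is plausible, since Shah et al. (2016) found that the formats have different noise levels. Suppose that $p_{ij}=f_1(\theta_{ij})$ and $q_{ij}=f_2(\theta_{ij})$, with common preference strengths $\theta_{ij}$ and different noise distribution functions $f_1,f_2$. Then $P\ne Q$ in general, but $Q=g(P)$ entrywise for the increasing function $g=f_2\circ f_1^{-1}$. We ask how much data is needed to rule out *every* explanation of this kind.

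**Contributions.** Table 1 summarizes the rates.

- We give a polynomial-time test that needs no modeling assumptions, and a matching lower bound that holds even under moderate stochastic transitivity (MST). With bounded $k$, the critical radius does not vanish as $d$ grows.
- We show that strong stochastic transitivity (SST) changes the problem. For bounded $k$, it lowers the squared radius by a factor of $d$, up to logarithms.
- We determine the rate for the Bradley–Terry–Luce (BTL) and Thurstone models. It is smaller than the estimation rate by exactly a factor of order $\log d$.
- We characterize the known recalibrations that can be tested with bounded $k$, and find the exact threshold for every change of temperature.

| Model | Testing $P=Q$, $k\ge2$ (Rastogi et al.) | Testing up to recalibration (this paper) | Estimation |
|---|---|---|---|
| Model-free, WST, MST | $\frac1{kd}$ | $\frac{1}{k\min\{k,\log d\}}$ (Thms. 1, 2) | $\frac1k$ |
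| SST | at most $\frac1{kd}$ | $\frac1{d\sqrt k}$ up to logs (Thm. 3) | $\frac1{d\sqrt k}$ up to logs |
| BTL, Thurstone | between $\frac1{kd^{3/2}}$ and $\frac1{kd}$ | $\frac1{kd\log d}$ (Thm. 4) | $\frac1{kd}$ |

*Table 1. Orders of squared critical radii and squared estimation errors. The theorems give the ranges of $k$. For estimation, see Shah et al. (2016, 2017) and Mao et al. (2020).*

**Related literature.** Our null hypothesis is the hypothesis of equal latent orders from state-trace analysis (Bamber, 1979), for which Kalish et al. (2016) give a bootstrap test. We know of no minimax analysis of it. Wang and Shah (2019) study monotone miscalibration of ratings, and Makur and Singh (2024) test the fit of the BTL model to a single population. The difference between one and two observations per pair in equality testing appears in Ghoshdastidar et al. (2020) and in Rastogi et al. Theorem 5 extends it to other recalibrations.

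The closest technical work concerns mixtures of binomials. From $n$ coins, each flipped $k$ times, the mixing distribution can be learned in $W_1$ at rate $(k\min\{k,\log n\})^{-1/2}$ for $k$ up to about $n^{2/9}$ (Tian et al., 2017; Vinayak et al., 2019). Kania et al. (2025) show that testing against a worst-case known mixing distribution has the same rate, for $k$ up to about $n^{1/4}$. Our model-free rate has this form but does not follow from these results. The upper bound needs $W_2$ control in the plane, for $k$ up to order $n^{3/2}$. The lower bounds need priors that satisfy the order constraint and the comparison model. In the BTL model, moreover, the latent parameters interact through shared observations.

We borrow localization by a pilot sample from Han et al. (2018), and moment-matching priors from Lepski et al. (1999) and Cai and Low (2011). The rotation that turns monotone sets into Lipschitz graphs is due to Minty (1962). Algebraic conditions on functions of a coin's bias also arise in exact simulation (Mossel and Peres, 2005).

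**Organization.** Section 2 formulates the problem. Section 3 treats unknown recalibrations and Section 4 treats known ones. Section 5 contains the proofs, and Section 6 lists open problems.

## 2 Background and problem formulation

### 2.1 Problem statement

A comparison matrix is a matrix $P\in[0,1]^{d\times d}$ with $p_{ij}+p_{ji}=1$ for all $i,j$. For each pair $i<j$ we observe $k$ comparisons from $P$ and $k$ from $Q$, all independent. Write $z_{ij}=(p_{ij},q_{ij})$.

A *recalibration* is an increasing homeomorphism $g$ of $[0,1]$ with $g(1-p)=1-g(p)$. A *chain* is a subset of $\mathbb R^2$ that is totally ordered coordinatewise. Let $\mathcal N$ be the set of pairs $(P,Q)$ for which $\{z_{ij}:i,j\in[d]\}$ is a chain.

The set $\mathcal N$ is the closure of the set of pairs $(P,g(P))$. Indeed, $\mathcal N$ is closed and contains these pairs. Conversely, moving a chain slightly toward the diagonal and toward $(\frac12,\frac12)$ makes it strictly increasing and interior to the square, and linear interpolation then gives $g$.

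Define
$$\Delta(P,Q)^2=\min_{(P',Q')\in\mathcal N}\frac{\|P-P'\|_F^2+\|Q-Q'\|_F^2}{d^2}.$$
For $P,Q$ in a model class $\mathcal M$, we test
$$H_0:\Delta(P,Q)=0\qquad\text{against}\qquad H_1:\Delta(P,Q)\ge\epsilon. \tag{1}$$

### 2.2 Hypothesis testing and risk

The risk of a possibly randomized test is the sum of its worst-case Type I and Type II errors. The critical radius $\epsilon_{\mathcal M}$ is the infimum of the $\epsilon$ at which some test has risk at most $1/3$.

We assume throughout that $d$ exceeds a sufficiently large constant. The letters $c,C$ denote positive constants that may change between lines. All constants are universal, except that in the parametric models they may depend on the bound $B$ below.

### 2.3 Models

The model-free class contains all comparison matrices. The transitivity classes require that, after some relabeling of the items:

- **WST** (weak stochastic transitivity): $p_{ij}\ge\frac12$ for $i<j$;
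- **MST:** in addition, $p_{il}\ge\min\{p_{ij},p_{jl}\}$ for $i<j<l$;
- **SST:** $p_{il}\ge p_{jl}$ for all $i<j$ and all $l$.

In the **BTL** and **Thurstone** models, $p_{ij}=f(w_i-w_j)$ with $\sum_iw_i=0$ and $\|w\|_\infty\le B$ for a known constant $B>0$. Here $f$ is the logistic or the standard normal distribution function, respectively.

## 3 Main results

### 3.1 Test and guarantees

Let $\mu$ be the empirical measure of the $n=\binom d2$ points $z_{ij}$, $i<j$. In the rotated coordinates $u=(p+q-1)/\sqrt2$ and $v=(q-p)/\sqrt2$, a set is a chain exactly when $|v-v'|\le|u-u'|$ for any two of its points. We therefore consider
$$D(\mu)^2=\inf_{\psi\text{ odd, 1-Lipschitz}}\int (v-\psi(u))^2\,d\mu. \tag{2}$$
The test estimates $\mu$ more accurately than it can estimate the individual points, and then evaluates $D$. We state it for general points $z_1,\dots,z_n\in[0,1]^2$, since we will also apply it to the scores of the items. Write $\widehat\nu(\omega)=\int e^{\mathrm i\langle\omega,z\rangle}d\nu(z)$.

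> **Algorithm 1: Testing by local deconvolution**
>
> **Input:** Integers $T,m\ge1$, with $\delta=1/(mT)$. Pilot estimates $\tilde z_e\in[0,1]^2$ of $z_e$. Estimates $Z_e(\omega)$ of $e^{\mathrm i\langle\omega,z_e\rangle}$ for $\omega\in\Omega=\frac{\pi T}{3}\{-2m,\dots,2m\}^2$. A functional $D$ and a constant $C_0$.
>
> 1. Divide $[0,1]^2$ into $T^2$ equal square cells. Group the indices by the cell containing $\tilde z_e$. Reject if there are more than $18T$ nonempty groups.
> 2. For each group $G$, let $S_G$ be the union of its cell and the at most eight neighboring cells. Among probability measures on the closure of $S_G$ that are supported on $\delta m^{-4}\mathbb Z^2$, choose $\nu_G$ to minimize
> $$\sum_{\omega\in\Omega}\Big||G|\,\widehat{\nu}_G(\omega)-\sum_{e\in G}Z_e(\omega)\Big|.$$
>
> **Output:** Set $\mu^*=\sum_G\frac{|G|}{n}\nu_G$. Reject if $D(\mu^*)>C_0\delta$.

Section 5.2 specifies the inputs. With those inputs, Step 2 and the evaluation of (2) are convex programs of polynomial size.

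**Theorem 1.** *In the model-free class with $1\le k\le d^3$, there is a polynomial-time test for (1) with risk at most $1/3$ whenever*
$$\epsilon^2\ge \frac{C}{k\min\{k,\log d\}}.$$

### 3.2 Converse results and the role of modeling assumptions

**Theorem 2.** *For the MST, WST and model-free classes and every $k\ge1$,*
$$\epsilon_{\mathcal M}^2\ge\frac{c}{k\min\{k,\log d\}}.$$

For a fixed small $\epsilon$ and large $d$, the problem thus requires $\Theta(1/\epsilon)$ comparisons per pair, whereas equality testing requires two. The next theorem shows that under SST one is enough.

**Theorem 3.** *For the SST class and $1\le k\le d^2$,*
$$\frac{c}{d\sqrt k\,\log^{3/2}d}\le\epsilon_{\mathcal M}^2\le\frac{C\log d}{d\sqrt k}.$$

**Theorem 4.** *For the BTL and Thurstone classes and $2\le k\le\sqrt d$,*
$$\frac{c}{kd\log d}\le\epsilon_{\mathcal M}^2\le\frac{C}{kd\log d}.$$
*The lower bound, and the weaker upper bound $C/(kd)$, hold for every $k\ge1$.*

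**Proof sketch for the lower bounds.** Under the null, we draw points from a fine increasing zigzag. Under the alternative, we draw them from the two parallel lines that carry its vertices, choosing the line independently of the position along it.

The parametric null is more rigid, because all *differences* of weight pairs must lie on one chain. A zigzag of period two fails this requirement. We instead use positions congruent to $0$ or $1$ modulo $3$. The difference of two positions then determines the difference of their offsets. This one pair of priors gives all three lower bounds.

## 4 Testing a known recalibration

The null prior in the proof of Theorem 2 is consistent with a single recalibration, which depends only on $d$ and $k$. Knowing $g$ therefore need not make the problem easy.

Fix a recalibration $g$. In the model-free class, consider testing $Q=g(P)$ against $\frac1d\|Q-g(P)\|_F\ge\epsilon$, and let $\epsilon_g(d,k)$ be the critical radius. Let $k^*(g)$ be the least $k$ for which $\epsilon_g(d,k)\to0$ as $d\to\infty$, with $k^*(g)=\infty$ if there is none. Multiplying the log-odds by $\beta>0$, a change of temperature, corresponds to
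$$g_\beta(p)=\frac{p^\beta}{p^\beta+(1-p)^\beta}.$$

**Theorem 5.**

*(a) $k^*(g)<\infty$ if and only if the graph of $g$ is the zero set in $[0,1]^2$ of a real polynomial.*

*(b) If $\beta=a/b$ with $a,b$ coprime positive integers, then $k^*(g_\beta)=2\max\{a,b\}$. If $\beta$ is irrational, then $k^*(g_\beta)=\infty$.*

The case $\beta=1$ recovers the threshold of two comparisons found by Rastogi et al. Doubling the log-odds requires four, and multiplying them by $3/2$ requires six.

Changing logistic noise to Gaussian noise gives $g=\Phi\circ\mathrm{logit}$, for which $k^*(g)=\infty$. To see this, suppose a nonzero polynomial $F(p,q)$ vanishes on the graph. We may assume that $q$ does not divide $F$. Then $F(p,0)$ is a nonzero polynomial that is $O(g(p))$ as $p\to0$. This is impossible, because $g$ decays faster than every power of $p$.

## 5 Proofs

### 5.1 Analysis of Algorithm 1

Let $W_2$ denote the quadratic Wasserstein distance.

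**Lemma 6.** *If $\nu,\nu'$ are probability measures on an axis-parallel square of side $3/T$, then*
$$W_2^2(\nu,\nu')\le \frac{C}{T^2}\Big(\frac1{m^2}+\sum_{\omega\in\Omega}|\widehat\nu(\omega)-\widehat{\nu'}(\omega)|\Big).$$

*Proof.* The square embeds isometrically in the flat torus of side $6/T$. On this torus, take the Jackson probability kernel
$$\kappa(x)\propto\prod_{l=1}^2\left(\frac{\sin(\pi mTx_l/6)}{\sin(\pi Tx_l/6)}\right)^4.$$
Its frequencies lie in $\Omega$, and its second moment is at most $C/(mT)^2$ (DeVore and Lorentz, 1993, Chapter 7). Convolution with $\kappa$ therefore moves each measure by at most $C/(mT)$ in $W_2$.

By Fourier inversion, $\|\nu*\kappa-\nu'*\kappa\|_1$ is at most the sum in the statement. Squared $W_2$ distance is at most total variation times the squared diameter of the torus. The triangle inequality finishes the proof. ∎

**Lemma 7.** *Let $\mu$ be the empirical measure of $z_1,\dots,z_n$. Assume the following.*

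*(A1) With probability at least $0.95$, $\max_e\|\tilde z_e-z_e\|_\infty\le1/T$.*

*(A2) For every $\omega\in\Omega$, and every partition of $[n]$ into at most $18T$ groups that is determined by the pilot estimates,*
$$\mathbb E\sum_G\Big|\sum_{e\in G}\big(Z_e(\omega)-e^{\mathrm i\langle\omega,z_e\rangle}\big)\Big|\le Cnm^{-4}.$$

*Then, with probability at least $0.9$, one of two things happens: Step 1 rejects and the points do not form a chain, or Step 1 does not reject and $W_2(\mu^*,\mu)\le C'\delta$.*

*Proof.* A chain meets at most $2T-1$ cells. On the event in (A1), its pilot estimates therefore occupy at most $18T$ cells.

Suppose this event holds and Step 1 does not reject. The empirical measure $\mu_G$ of $(z_e)_{e\in G}$ is then supported on $S_G$. Let $R_G$ be the objective of Step 2 evaluated at $\mu_G$. We have $|\Omega|\le25m^2$ and $\|\omega\|_\infty\le3/\delta$ on $\Omega$. Rounding $\mu_G$ to the grid thus changes each Fourier coefficient by at most $6m^{-4}$. Minimality of $\nu_G$ gives
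$$|G|\sum_{\omega\in\Omega}|\widehat\nu_G(\omega)-\widehat\mu_G(\omega)|\le2R_G+150|G|m^{-2}.$$
By (A2) and Markov's inequality, $\sum_GR_G\le Cnm^{-2}$ outside a further event of probability $0.05$. Coupling group by group and applying Lemma 6, we obtain
$$W_2^2(\mu^*,\mu)\le\sum_G\frac{|G|}nW_2^2(\nu_G,\mu_G)\le \frac{C}{m^2T^2}.\qquad∎$$

Call a choice of points and functional $D$ *admissible* if:

- under $H_0$, the points form a chain and $D(\mu)=0$;
- $\Delta(P,Q)\le CD(\mu)$ for all $P,Q$ in the model;
- $D$ is $C$-Lipschitz in $W_2$.

For an admissible choice and a large enough $C_0$, Lemma 7 shows that Algorithm 1 has risk at most $0.2$ once $\epsilon\ge C\delta$. The same holds for thresholding $D$ at any estimate that is within $C\delta$ of $\mu$ with probability $0.9$.

### 5.2 Proof of Theorem 1

**Admissibility.** Use the points $z_{ij}$, $i<j$, and the functional (2). Under $H_0$, all the $z_{ij}$ form a chain that is symmetric about the origin in rotated coordinates. Linear interpolation gives an odd 1-Lipschitz $\psi$ through them, so $D(\mu)=0$.

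For any $P,Q$ and any odd 1-Lipschitz $\psi$, move each $(u,v)$ to $(u,\psi(u))$, and then clip the original coordinates to $[0,1]$. This produces an element of $\mathcal N$, and clipping only decreases the distance to $(P,Q)$. Hence $\Delta\le D(\mu)$. Finally, $D$ is $\sqrt2$-Lipschitz because each function $v-\psi(u)$ is.

**Inputs.** Put $\ell=\min\{k,\log d\}$. The empirical measure of the observed pairs of frequencies has expected squared $W_2$ error at most $1/(2k)$. Thresholding $D$ at this measure proves the theorem when $\ell<200$.

Otherwise, take two disjoint batches of $h=\lfloor k/2\rfloor$ comparisons from each pair and population. Set
$$T=\max\Big\{1,\Big\lfloor\sqrt{h/(2\log d)}\Big\rfloor\Big\},\qquad m=\lceil\ell/200\rceil.$$
Then $T\le\sqrt{k/\ell}$ and $\delta^2\le C/(k\ell)$. Every coordinate $\theta$ of a frequency in $\Omega$ satisfies $|\theta|\le0.03\sqrt{k\ell}$.

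The pilot estimates are the frequencies of wins in the first batch. Condition (A1) is trivial if $T=1$, and otherwise follows from Hoeffding's inequality and a union bound.

For a second batch with winning probability $p$, draw an independent $N\sim\mathrm{Poisson}(\lambda)$, where $\lambda=h/2\ge k/6$. If $N\le h$, let $S$ count the wins in the first $N$ comparisons and set $U(\theta)=(1+\mathrm i\theta/\lambda)^S$. If $N>h$, set $U(\theta)=0$. For each pair $e$, let $Z_e(\omega)=U_e^P(\omega_1)U_e^Q(\omega_2)$.

**Verification of (A2).** With an unlimited batch, $S$ would be $\mathrm{Poisson}(\lambda p)$ and $U(\theta)$ would have mean exactly $e^{\mathrm i\theta p}$. Since $|1+\mathrm i\theta/\lambda|\le1.1$, the bias due to truncation is at most
$$\mathbb E\big[1.1^N\mathbf 1\{N>2\lambda\}\big]\le4^{-\lambda}\,\mathbb E[2.2^N]\le e^{-k/36}.$$
Also $|U(\theta)|\le e^{\theta^2/\lambda}\le d^{1/100}$. The variables $Z_e(\omega)$ are therefore bounded by $d^{1/50}$ and have bias at most $3e^{-k/36}$. They are independent of each other and of the pilot estimates.

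Condition on the pilot estimates and apply Cauchy–Schwarz. The expectation in (A2) is at most
$$3ne^{-k/36}+d^{1/50}\sqrt{18Tn}\le Cn\big(e^{-k/36}+d^{-1/5}\big)\le Cnm^{-4},$$
where we used $T\le d^{3/2}$ and $m\le\min\{k,\log d\}$. ∎

### 5.3 Preliminaries for the lower bounds

Fix integers $K\ge1$ and $1\le M\le K+1$, and put
$$\gamma=\frac1{200\sqrt{MK}}.$$
Let $S$ be a sum of $M$ independent uniform variables on $\{0,1,2\}$. For $\sigma\in\{0,1\}$, let $\pi_\sigma$ be the law of $S$ given $S\equiv\sigma\pmod3$. Draw a uniform bit $\sigma$ and set
$$\xi=\gamma\,(J+\sigma/4,\;J-\sigma/4).$$
Under the **null prior**, $J\sim\pi_\sigma$. Under the **alternative prior**, $J\sim(\pi_0+\pi_1)/2$ independently of $\sigma$. In both cases $\|\xi\|_\infty\le3M\gamma\le1/32$.

**Lemma 8.** *There is a chain that contains every value of $\xi$ under the null prior, and every difference of two such values.*

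*Proof.* Let $\chi(j)\in\{-1,0,1\}$ be congruent to $j$ modulo $3$. The values and their differences all have the form $\gamma(j+\chi(j)/4,\;j-\chi(j)/4)$ with $j\in\mathbb Z$. Both coordinates are strictly increasing in $j$. ∎

**Lemma 9.** *Let $F_1,\dots,F_K$ be analytic on the disc $|t|\le1/16$ and real for real $t$. Assume that $|F_l'|\le1$ and $\operatorname{Re}F_l\in[1/16,15/16]$ on the disc. Given $\xi$, observe $K$ independent Bernoulli variables, where the $l$th mean is $F_l$ evaluated at a specified coordinate of $\xi$. Then the laws of the observations under the two priors are within total variation $2^{-M}$. They are equal if every $F_l$ is affine and $M=K+1$.*

*Proof.* Let $L_\sigma(t)\in\mathbb C^{2^K}$ be the vector of outcome probabilities at $\xi=(t+\gamma\sigma/4,\;t-\gamma\sigma/4)$, continued analytically in $t$. The difference of the two laws is
$$\frac14\sum_j\big(\pi_0(j)-\pi_1(j)\big)\big(L_0(\gamma j)-L_1(\gamma j)\big).$$
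Put $\zeta=e^{2\pi\mathrm i/3}$. Since $S$ is uniform modulo $3$,
$$\pi_0(j)-\pi_1(j)=2\,\mathbb P(S=j)\operatorname{Re}\big[(1-\zeta^{-1})\zeta^j\big].$$
The total variation is therefore at most $\max_\sigma\|\mathbb E[\zeta^SL_\sigma(\gamma S)]\|_1$.

Let $\tau$ be the operator that shifts the argument by $\gamma$. We have $1+\zeta\tau+\zeta^2\tau^2=(\zeta^2\tau-1)(\tau-1)$, so
$$\mathbb E[\zeta^SL_\sigma(\gamma S)]=3^{-M}(\zeta^2\tau-1)^M(\tau-1)^ML_\sigma(0).$$
Consequently,
$$\big\|\mathbb E[\zeta^SL_\sigma(\gamma S)]\big\|_1\le\gamma^M\sup_{0\le t\le2M\gamma}\|L_\sigma^{(M)}(t)\|_1. \tag{3}$$
If the $F_l$ are affine, $L_\sigma$ is a polynomial of degree at most $K$. This proves the last claim.

In general, put $\rho=\sqrt{M/K}/64\le1/32$. On the circle of radius $\rho$ about $t$, each complex Bernoulli parameter $y$ has $|\operatorname{Im}y|\le\rho$ and $\operatorname{Re}y\in[1/16,15/16]$. Hence $|y|+|1-y|\le1+16\rho^2$, and $\|L_\sigma\|_1\le e^{M/256}$ on that circle. Cauchy's estimate gives
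$$\|L_\sigma^{(M)}(t)\|_1\le M!\,\rho^{-M}e^{M/256}\le(65\sqrt{MK})^M.$$
Substituting this in (3) completes the proof. ∎

Call two draws *twins* if they have the same $J$ and different $\sigma$.

**Lemma 10.** *(a) Divide independent draws from the alternative prior into fixed groups, each of size at least $1200M$. With probability at least $0.9$, at least half of the draws can be arranged into disjoint pairs of twins within groups.*

*(b) Let $z=(p,q)$ and $z'=(p',q')$ satisfy $p-p'\ge a$ and $q'-q\ge a$, where $a>0$. If $\{y,y'\}$ is a chain, then $\|z-y\|^2+\|z'-y'\|^2\ge a^2/2$.*

*Proof.* (a) In a group of size $N$, the number of draws with $J=j$ left unpaired by a maximal pairing is $|\sum_e(-1)^{\sigma_e}\mathbf 1\{J_e=j\}|$. Its mean is at most $\sqrt{N\,\mathbb P(J=j)}$. Summing over at most $3M$ values of $j$ gives at most $\sqrt{3MN}\le N/20$. Sum over the groups and apply Markov's inequality.

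(b) Either $y_1\le y_1'$ or $y_2'\le y_2$. In the corresponding coordinate, the two errors differ by at least $a$. ∎

In each construction below, the null prior is supported on $H_0$, and the two laws of the data are within total variation $0.1$. Under the alternative prior, $\Delta^2\ge c\gamma^2$ with probability at least $0.9$. Every test then has risk at least $0.8$ at this separation, so
$$\epsilon_{\mathcal M}^2\ge\frac{c}{MK}. \tag{4}$$

### 5.4 Proof of Theorem 2

Take $K=2k$ and $M=\min\{2k+1,\lceil3\log_2d\rceil\}$. For $i\le d/2<j$, set $z_{ij}=(\frac34,\frac34)+\xi_{ij}$ with independent draws $\xi_{ij}$. Within each half of the items, all entries equal $\frac12$.

All entries above the diagonal are at least $\frac12$. For $i<j<l$, one of $p_{ij},p_{jl}$ equals $\frac12$. Thus $P$ is MST, and so is $Q$.

Under the null prior, the perturbed points form a chain by Lemma 8. They lie above $(\frac12,\frac12)$ and their reflections lie below it, so $H_0$ holds. By Lemma 9, the total variation between the two laws of the data is either zero or at most $d^22^{-M}\le1/d$.

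Under the alternative prior, Lemma 10(a) gives $cd^2$ disjoint pairs of twins with probability at least $0.9$. Each pair satisfies Lemma 10(b) with $a=\gamma/4$. Hence $\Delta^2\ge c\gamma^2$, and (4) proves the theorem. ∎

### 5.5 Proof of Theorem 3

**Lower bound.** Set
$$M=\lceil3\log_2d\rceil,\qquad s=\big\lceil(d^2M/k)^{1/4}\big\rceil,\qquad t=\Big\lfloor\frac d{2s}\Big\rfloor,\qquad K=2ks^2.$$
Since $k\le d^2$, we have $s^2\asymp d\sqrt{M/k}$. For large $d$ we also have $K\ge M$, $t\ge2400M$ and $ts\ge d/4$.

Arrange the items in consecutive blocks $A_1,\dots,A_t,A'_1,\dots,A'_t$ of size $s$, followed by the leftover items. In both matrices, entries equal $\frac12$ within $\bigcup_xA_x$, within $\bigcup_yA'_y$, and among the leftover items. Leftover items lose to all other items with probability one. For $i\in A_x$ and $j\in A'_y$, set
$$z_{ij}=(\alpha_{y-x},\alpha_{y-x})+\xi_{xy},\qquad \alpha_r=\tfrac34+6M\gamma r,$$
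with independent draws $\xi_{xy}$. The choice of $s$ gives $6M\gamma t\le3/200$. So every $\alpha_{y-x}$ lies in $[5/8,7/8]$, and these entries lie in $(\frac12,1)$.

Because $\|\xi_{xy}\|_\infty\le3M\gamma$, every point on the block diagonal $y-x=r+1$ dominates every point on the block diagonal $y-x=r$. It follows that each column of $P$ and of $Q$ is nonincreasing, so both matrices are SST. Under the null prior, the points on each block diagonal form a chain by Lemma 8, so $H_0$ holds.

Each $\xi_{xy}$ governs its own $K$ comparisons. Lemma 9 thus bounds the total variation by $t^22^{-M}\le1/d$.

Apply Lemma 10(a) with the block diagonals $|r|\le t/2$ as groups. Each has at least $t/2$ blocks, and together they have at least $t^2/2$. With probability at least $0.9$, we obtain $t^2/8$ disjoint pairs of twin blocks. Each such pair supplies $s^2$ disjoint pairs of entries that satisfy Lemma 10(b) with $a=\gamma/4$. Hence $\Delta^2\ge c\gamma^2$, and (4) gives
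$$\epsilon_{\mathcal M}^2\ge\frac c{Mks^2}\ge\frac{c}{d\sqrt k\,\log^{3/2}d}.$$

**Upper bound.** We estimate both matrices by a standard covering argument. Gao and Wellner (2007, Theorem 1.1) show that the coordinatewise monotone functions $[0,1]^2\to[0,1]$ have $L_2$ metric entropy at most $C\eta^{-2}\log^2(1/\eta)$ at small scales $\eta$. View SST matrices as step functions and allow all $d!$ orderings. This gives an $\eta$-net $\mathcal A$ of the SST class in the norm $\|\cdot\|_F/d$, consisting of SST matrices, with
$$\log|\mathcal A|\le d\log d+C\eta^{-2}\log^2(1/\eta).$$

Let $\bar P$ be the matrix of observed frequencies. Let $P^*$ and $P^\circ$ be the elements of $\mathcal A$ closest to $\bar P$ and to $P$, respectively. Then
$$\|P^*-P\|_F^2\le\|P^\circ-P\|_F^2+2\langle\bar P-P,\,P^*-P^\circ\rangle.$$
By Hoeffding's inequality and a union bound over $\mathcal A$, with probability at least $0.95$ the inner product is at most $C\|P^*-P^\circ\|_F\sqrt{\log(20|\mathcal A|)/k}$. Taking $\eta^2=\log d/(d\sqrt k)$ yields
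$$\frac{\|P^*-P\|_F^2}{d^2}\le C\Big(\eta^2+\frac{\log(20|\mathcal A|)}{kd^2}\Big)\le C\eta^2.$$
Construct $Q^*$ in the same way. Since $\Delta$ is a distance to a set, rejecting when $\Delta(P^*,Q^*)>C\eta$ has risk at most $0.2$ for $\epsilon\ge C'\eta$. ∎

### 5.6 Proof of Theorem 4

**Lower bound.** Take $K=2k(d-1)$ and $M=\lceil3\log_2d\rceil$. Let $(w_i^P,w_i^Q)=\xi_i$ be independent draws. Centering the weights leaves the matrices unchanged, and the centered weights are bounded by $6M\gamma\le B$ for large $d$.

Under the null prior, the differences $\xi_i-\xi_j$ form a chain by Lemma 8. Applying $f$ to both coordinates preserves this, so $H_0$ holds.

To compare the laws of the data, switch the prior of one item at a time. When switching item $i$, condition on all the other draws. Only the $K$ comparisons involving $i$ depend on $\xi_i$. Their means are given by functions $F(t)=f(t-w)$ with $|w|\le1/32$. On the complex disc of radius $1/8$, both choices of $f$ are analytic with $|f'|\le1$, and $f(0)=\frac12$. Lemma 9 therefore applies. Summing over the $d$ switches bounds the total variation by $d\,2^{-M}$.

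Under the alternative prior, with probability at least $0.9$ there are $d/4$ disjoint pairs of twin items $(i,i')$. For every $j$, the entries $z_{ij}$ and $z_{i'j}$, suitably ordered, satisfy Lemma 10(b) with $a=c\gamma$. These $d^2/4$ pairs of entries are disjoint. Hence $\Delta^2\ge c\gamma^2$, and (4) gives the lower bound.

**Upper bound: reduction to scores.** Define the scores $s_i^P=\frac1{d-1}\sum_{j\ne i}p_{ij}$. Let $\mu_{P,Q}$ be the empirical measure of the $d$ points $(s_i^P,s_i^Q)$, and set
$$D(\mu)=\inf\{W_2(\mu,\mu_{P',Q'}):(P',Q')\in\mathcal N,\ P',Q'\in\mathcal M\}.$$
We check that this choice is admissible. The functional is 1-Lipschitz and vanishes at $\mu_{P,Q}$ under $H_0$. Scores are ordered in the same way as weights. Under $H_0$, the inequality $s_i^P>s_j^P$ therefore implies $p_{ij}>\frac12=p_{ii}$, then $q_{ij}\ge\frac12$, and then $s_i^Q\ge s_j^Q$. So the points form a chain.

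For $P,P'\in\mathcal M$, let $x$ be the difference of their weight vectors. Since $f'\ge c$ on $[-2B,2B]$ and $\sum_ix_i=0$,
$$(d-1)\langle x,s^P-s^{P'}\rangle=\frac12\sum_{i,j}(x_i-x_j)(p_{ij}-p'_{ij})\ge cd\|x\|^2.$$
Consequently $\|P-P'\|_F^2\le Cd\|x\|^2\le Cd\|s^P-s^{P'}\|^2$. An optimal coupling of two empirical measures on $d$ points can be taken to be a permutation. Both $\mathcal N$ and $\mathcal M$ are invariant under relabeling the items. Hence $\Delta(P,Q)\le CD(\mu_{P,Q})$, which proves admissibility.

The observed scores estimate $\mu_{P,Q}$ with expected squared $W_2$ error at most $C/(kd)$. This gives the weaker upper bound for every $k$.

**Upper bound: the logarithmic gain.** Let $2\le k\le\sqrt d$. Take two batches of $h=\lfloor k/2\rfloor$ comparisons from each pair and population. Put
$$H=h(d-1),\qquad T=\Big\lfloor\sqrt{H/(2\log d)}\Big\rfloor,\qquad m=\lceil(\log d)/200\rceil.$$
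Then $\delta^2\le C/(kd\log d)$ and $T\le d^{3/4}$. For large $d$, all frequency coordinates satisfy $|\theta|\le0.03\sqrt{H\log d}$. The observed scores in the first batch satisfy (A1), by Hoeffding's inequality.

For either population, let $V_i$ be the number of wins of item $i$ in the second batch, and let $r_i=\frac1{d-1}\sum_{j\ne i}p_{ij}^2$. Then
$$\mathbb E(1+\mathrm i\theta/H)^{V_i}=\prod_{j\ne i}(1+\mathrm i\theta p_{ij}/H)^h=\exp\Big(\mathrm i\theta s_i+\frac{\theta^2r_i}{2H}+O\big(|\theta|^3/H^2\big)\Big). \tag{5}$$
Let $r_i^*$ be the fraction of opponents whom $i$ beats in both of the first two of their $k$ comparisons. It is unbiased for $r_i$, and $\mathbb E|r_i^*-r_i|\le d^{-1/2}$. Define
$$U_i(\theta)=(1+\mathrm i\theta/H)^{V_i}\,e^{-\theta^2r_i^*/(2H)},\qquad Z_i(\omega)=U_i^P(\omega_1)U_i^Q(\omega_2).$$

Let $Z_i^\circ$ be the same statistic with $r_i$ in place of $r_i^*$. We have $|1+\mathrm i\theta/H|^{H}\le d^{1/100}$. Together with (5), this gives
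$$|Z_i^\circ|\le d^{1/50},\qquad \mathbb E|Z_i-Z_i^\circ|+\big|\mathbb EZ_i^\circ-e^{\mathrm i(\omega_1s_i^P+\omega_2s_i^Q)}\big|\le Cd^{-2/5}.$$
The family $(Z_i^\circ)$ is independent of the pilot estimates.

For $i\ne j$, the variables $Z_i^\circ$ and $Z_j^\circ$ become independent if we remove the factors contributed by the pair $\{i,j\}$. These factors differ from one by at most $Ch\|\omega\|_\infty/H\le Cd^{-1/4}\sqrt{\log d}$. Thus
$$|\operatorname{Cov}(Z_i^\circ,Z_j^\circ)|\le Cd^{1/25-1/4}\sqrt{\log d}\le Cd^{-1/5}.$$
For every fixed group $G$, it follows that
$$\mathbb E\Big|\sum_{i\in G}(Z_i^\circ-\mathbb EZ_i^\circ)\Big|\le d^{1/50}\sqrt{|G|}+C|G|d^{-1/10}.$$
By the triangle inequality, the expectation in (A2) is at most
$$d^{1/50}\sqrt{18Td}+Cd^{9/10}\le Cd^{9/10}\le Cdm^{-4}.$$
Lemma 7 with $n=d$ completes the proof. ∎

### 5.7 Proof of Theorem 5

Let $\Gamma$ be the graph of $g$. Let $\mathcal V_k$ be the space of real polynomials of degree at most $k$ in each of $p$ and $q$. We first give one condition that implies consistency and one that rules it out.

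**A sufficient condition.** Suppose that $G\in\mathcal V_k$ is nonnegative on the square and has zero set $\Gamma$ there. Each monomial $p^iq^j$ with $i,j\le k$ is the mean of a product of distinct observed outcomes. So $G(z_e)$ has a bounded unbiased estimator for each pair $e$. The average of these estimators over all pairs has standard deviation $O(1/d)$, and it has mean zero under the null.

Fix $\epsilon>0$. By compactness, there is a constant $C_\epsilon$ such that $(q-g(p))^2\le\epsilon^2/2+C_\epsilon G(p,q)$ on the square. Under the alternative, the mean of the average is therefore at least $\epsilon^2/(2C_\epsilon)$. Chebyshev's inequality shows that $\epsilon_g(d,k)\to0$.

**An obstruction.** Suppose that two probability measures $\nu_0,\nu_1$ on the square satisfy
$$\nu_0(\Gamma)=1,\qquad\nu_1(\Gamma)<1,\qquad\int G\,d\nu_0=\int G\,d\nu_1\quad\text{for all }G\in\mathcal V_k. \tag{6}$$
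Draw the points $z_{ij}$, $i<j$, independently from $\nu_0$ or from $\nu_1$. The outcome probabilities for one pair belong to $\mathcal V_k$, so the data have the same law in both cases. Under $\nu_0$ the null holds. Under $\nu_1$, the quantity $d^{-2}\|Q-g(P)\|_F^2$ converges in probability to $\int(q-g(p))^2d\nu_1>0$. Hence $\liminf_d\epsilon_g(d,k)>0$.

**Part (a).** If $\Gamma$ is the zero set of a polynomial $F$, apply the sufficient condition to $F^2$.

Otherwise, fix $k$ and take a basis of the polynomials in $\mathcal V_k$ that vanish on $\Gamma$. The sum of their squares must also vanish at some point $z_0\notin\Gamma$ of the square. So every polynomial in $\mathcal V_k$ that vanishes on $\Gamma$ vanishes at $z_0$. By linear duality, there are finitely many $z_l\in\Gamma$ and real $c_l$ with $G(z_0)=\sum_lc_lG(z_l)$ for all $G\in\mathcal V_k$.

Move the terms with negative coefficients to the left side. The two sides are now integrals against positive measures, whose masses agree because $1\in\mathcal V_k$. Normalizing them gives (6).

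**Part (b), sufficiency.** For $\beta=a/b$, the zero set of $q^b(1-p)^a-p^a(1-q)^b$ in the square is exactly $\Gamma$. The square of this polynomial lies in $\mathcal V_{2\max\{a,b\}}$.

**Part (b), necessity.** Suppose that $\beta$ is irrational, or that $\beta=a/b$ and $k<2\max\{a,b\}$. We claim that any $G\in\mathcal V_k$ that is nonnegative on the square and vanishes on $\Gamma$ is zero.

In odds coordinates, define
$$R(x,y)=(1+x)^k(1+y)^k\,G\Big(\frac x{1+x},\frac y{1+y}\Big)=\sum_{i,j=0}^kc_{ij}x^iy^j.$$
This polynomial is nonnegative on $(0,\infty)^2$ and vanishes on the curve $y=x^\beta$. Therefore $y\,\partial_yR$ also vanishes on the curve. Distinct real powers of $x$ are linearly independent, so for every real $r$,
$$\sum_{i+\beta j=r}c_{ij}=0,\qquad\sum_{i+\beta j=r}j\,c_{ij}=0.$$

The lattice points on the line $i+\beta j=r$ have distinct values of $j$. These two equations thus force all the coefficients on the line to vanish, unless the line contains at least three points of $\{0,\dots,k\}^2$. For irrational $\beta$ it contains at most one. For $\beta=a/b$, consecutive lattice points differ by $(a,-b)$, so three points require $k\ge2\max\{a,b\}$. This proves the claim.

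Now let $\mathbf m(z)$ be the vector of nonconstant monomials in $\mathcal V_k$, and let $\mathcal C$ be the convex hull of $\mathbf m([0,1]^2)$. The set $\mathcal C$ has nonempty interior, because the monomials, including the constant one, are linearly independent on the square. Let $\nu_0$ be the law of $(U,g_\beta(U))$ for $U$ uniform on $[0,1]$.

If $\int\mathbf m\,d\nu_0$ lay on the boundary of $\mathcal C$, a supporting hyperplane would give a nonzero $G\in\mathcal V_k$ that is nonnegative on the square and has $\int G\,d\nu_0=0$. This $G$ would vanish on $\Gamma$, contrary to the claim. So $\int\mathbf m\,d\nu_0$ is interior to $\mathcal C$. It is therefore a convex combination of vectors $\mathbf m(z)$ that gives positive weight to $z=(0,1)\notin\Gamma$. The weights define a measure $\nu_1$ that satisfies (6). ∎

## 6 Discussion and open problems

Without modeling assumptions, testing equality improves on estimation by a factor of $d$ in squared radius. Once the noise laws may differ, only logarithmic factors of this advantage remain. The choice of model then matters greatly: for bounded $k$, MST does not permit consistent testing, while SST does.

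Several questions remain. Theorem 3 has a logarithmic gap. We have not determined the exact logarithmic factor for $k>d^3$ in the model-free class, or for $k=1$ and $k>\sqrt d$ in the parametric classes. The tests in Theorems 3 and 4 are not claimed to be computationally efficient. Our constants are far from optimized, and we have not evaluated the tests on data.

Finally, Theorem 5 shows that the limiting radius is positive at every irrational temperature, but does not give its size. That size is small when $\beta$ is close to a fraction $a/b$ with $2\max\{a,b\}\le k$. It would be interesting to determine how it depends on $k$ and on the Diophantine properties of $\beta$.

## References

- Bamber, D. (1979). State-trace analysis: A method of testing simple theories of causation. *J. Math. Psychol.*
- Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*
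- DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation.* Springer.
- Gao, F. and Wellner, J. A. (2007). Entropy estimate for high-dimensional monotonic functions. *J. Multivariate Anal.* arXiv:math/0512641.
- Ghoshdastidar, D., Gutzeit, M., Carpentier, A. and von Luxburg, U. (2020). Two-sample hypothesis testing for inhomogeneous random graphs. *Ann. Statist.* arXiv:1707.00833.
- Han, Y., Jiao, J. and Weissman, T. (2018). Local moment matching: A unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance. *COLT.*
- Kalish, M. L., Dunn, J. C., Burdakov, O. P. and Sysoev, O. (2016). A statistical test of the equality of latent orders. *J. Math. Psychol.*
- Kania, L., Wasserman, L. and Balakrishnan, S. (2025). Testing random effects for binomial data. arXiv:2504.13977.
- Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields.*
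- Makur, A. and Singh, J. (2024). Minimax hypothesis testing for the Bradley–Terry–Luce model. arXiv:2410.08360.
- Mao, C., Pananjady, A. and Wainwright, M. J. (2020). Towards optimal estimation of bivariate isotonic matrices with unknown permutations. *Ann. Statist.* arXiv:1806.09544.
- Minty, G. J. (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*
- Mossel, E. and Peres, Y. (2005). New coins from old: Computing with unknown bias. *Combinatorica.* arXiv:math/0304143.
- Rastogi, C., Balakrishnan, S., Shah, N. B. and Singh, A. (2022). Two-sample testing on ranked preference data and the role of modeling assumptions. *JMLR.* arXiv:2006.11909.
- Shah, N. B., Balakrishnan, S., Bradley, J., Parekh, A., Ramchandran, K. and Wainwright, M. J. (2016). Estimation from pairwise comparisons: Sharp minimax bounds with topology dependence. *JMLR.* arXiv:1505.01462.
- Shah, N. B., Balakrishnan, S., Guntuboyina, A. and Wainwright, M. J. (2017). Stochastically transitive models for pairwise comparisons: Statistical and computational issues. *IEEE Trans. Inform. Theory.* arXiv:1510.05610.
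- Tian, K., Kong, W. and Valiant, G. (2017). Learning populations of parameters. *NeurIPS.*
- Vinayak, R. K., Kong, W., Valiant, G. and Kakade, S. M. (2019). Maximum likelihood estimation for learning populations of parameters. *ICML.* arXiv:1902.04553.
- Wang, J. and Shah, N. B. (2019). Your 2 is my 1, your 3 is my 9: Handling arbitrary miscalibrations in ratings. *AAMAS.* arXiv:1806.05085.
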